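# The cost of surrogate model error in Bayesian inverse problems with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the forward map of a Bayesian inverse problem by a surrogate loses information about the parameter. We determine how much of this loss is unavoidable. The setting is additive Gaussian noise of known covariance, any atomless prior, any square-integrable forward maps, and a known bound $\varepsilon$ on the prior root-mean-square surrogate error in the noise norm. Let $m(t)$ be the minimum mean-square error for estimating the surrogate output when the noise covariance is divided by $t$. Over true forward maps with the same prior predictive law as the surrogate, the minimax expected Kullback–Leibler error of the posterior lies between $F/4$ and $F$, where $F=\frac12\int_0^1\min\{m(t),\varepsilon^2\}\,dt$. Both constants are optimal. Without the restriction on the predictive law, some tempered posterior guarantees an expected log score at least as high as any inference rule can guarantee at error $3\varepsilon$. A learning rate computed from the surrogate and $\varepsilon$ alone does the same with $7\varepsilon$. The construction extends to error bounds that vary over a finite partition of the parameter space. No constant depends on the dimensions or on the noise level.

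## 1 Introduction

Sampling the posterior of a Bayesian inverse problem takes many evaluations of the forward map. When each evaluation requires the solution of a differential equation, the map is commonly replaced by a Gaussian process (GP), a neural network or a coarse solver. The resulting posterior is accurate if the surrogate error is small enough (Stuart and Teckentrup, 2018; Seizilles and Siebel, 2026). If the error exceeds the noise, the posterior can concentrate far from the true parameter.

Many corrections exist. The approximation error method (Kaipio and Somersalo, 2007) and the marginal GP likelihood (Bai et al., 2024) enlarge the noise covariance. Schneider and Helin (2026) choose the mean and covariance of the noise model to minimise the expected Kullback–Leibler (KL) error of the posterior. Reimann et al. (2026) use generalised Bayesian inference (Bissiri et al., 2016) and multiply the data misfit by a weight. The weight is *dynamic* if it depends on the parameter and *static* otherwise. In their experiment, tuned static weights give the best log scores, while dynamic weights often merely reproduce the prior. They leave open how to tune weights reliably, how to design dynamic ones, and whether generalised Bayesian inference is the right response to surrogate error at all. The last question calls for a lower bound that applies to every method.

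Tempering has been justified in other settings, and several rules select its learning rate (Grünwald and van Ommen, 2017; Holmes and Walker, 2017). Avella Medina et al. (2022) show, asymptotically and in regular parametric models, that optimal tempering makes the KL error logarithmic in the misspecification. Tempered or tilted posteriors also arise from divergence neighbourhoods of a model (Watson and Holmes, 2016; Miller and Dunson, 2019; Abdulsamad et al., 2026). Such neighbourhoods allow general changes of distribution. A surrogate error only moves the mean of the data and leaves the noise intact, so a lower bound for the larger class does not apply to it. We are not aware of earlier matching bounds for surrogate error with general priors and nonlinear forward maps.

**Setup and motivation.** Let $\pi_0$ be an atomless prior on a Borel subset $T$ of a Polish space. After whitening the noise, the observation is

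$$Y=G(\vartheta)+\eta,\qquad \vartheta\sim\pi_0,\qquad \eta\sim\mathcal N(0,\mathrm{Id}_d),$$

with $\vartheta$ and $\eta$ independent. The true map $G$ and the surrogate $\widetilde G$ belong to $L^2=L^2_{\pi_0}(T;\mathbb R^d)$. These assumptions hold throughout. We know $\widetilde G$ and a number $\varepsilon>0$ such that $G$ lies in

$$B(\varepsilon)=\{G:\ \|G-\widetilde G\|_{L^2}\le\varepsilon\}.$$

This is the error norm in the bounds of Stuart and Teckentrup (2018) and Reimann et al. (2026). Because of the whitening, small noise corresponds to large $\varepsilon$.

The simplest static weight is a constant $\beta\in[0,1]$. It gives the tempered posterior, whose density with respect to $\pi_0$ is

$$\bar p_\beta(\vartheta\mid y)=\frac{\exp(-\frac\beta2\|y-\widetilde G(\vartheta)\|^2)}{\int\exp(-\frac\beta2\|y-\widetilde G\|^2)\,d\pi_0}. \tag{1}$$

We compare this one-parameter family with all rules that turn data into a distribution on $T$ without access to $G$. The criterion is the prior-averaged log score, which Reimann et al. (2026) use for tuning and evaluation.

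**Relevance, contribution and structure.** Under the assumptions above, we prove the following.

- If $G(\vartheta)$ is known to have the same law as $\widetilde G(\vartheta)$, the minimax expected KL error is given by an explicit integral up to a factor four, and this factor is sharp (Theorem 3.5).
- On the whole of $B(\varepsilon)$, the worst-case score of some tempered posterior is at least the best worst-case score of any rule on $B(3\varepsilon)$ (Theorem 3.6). Thus no change of method improves the guarantee more than dividing the surrogate error by three does.
- An explicit learning rate, which needs no true forward solves once $\varepsilon$ is known, achieves this with seven in place of three (Theorem 4.2). It also yields dynamic weights for error bounds given on a finite partition of $T$ (Theorem 4.3).
- The ordinary surrogate posterior, isotropic variance matching and the dynamic inverse multi-quadratic (IMQ) weight admit no such guarantee with any constant (Proposition 5.1).

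Section 2 defines the score and the information quantities. Section 3 proves the minimax results and Section 4 treats tuning. Section 5 compares design choices in an example, and Section 6 discusses limitations.

## 2 Scoring Bayesian inversion with surrogates

### 2.1 Inference rules

A *rule* is a measurable function $r(\vartheta\mid y)\ge0$ with $\int r(\cdot\mid y)\,d\pi_0=1$ for every $y$. It may depend on $\pi_0$, $\widetilde G$ and $\varepsilon$. Its score and its expected KL error are

$$S(r;G)=\mathbb E\log r(\vartheta\mid Y),\qquad R(r;G)=\mathbb E\,\mathrm{KL}\big[p(\cdot\mid Y)\,\|\,r(\cdot\mid Y)\big],$$

where $p$ is the true posterior. The prior has score zero. In general, $S$ is the reduction in expected negative log density at the true parameter, relative to the prior. Writing $I$ for mutual information, we have

$$R(r;G)=I(\vartheta;Y)-S(r;G). \tag{2}$$

The proofs also use *random forward maps*. These are square-integrable random vectors $X$ defined jointly with $\vartheta$, with $Y=X+\eta$ and $\eta$ independent of $(\vartheta,X)$. The *error* of $X$ is $(\mathbb E\|X-\widetilde G(\vartheta)\|^2)^{1/2}$. We define $S(r;X)$ as before and identify $G$ with $X=G(\vartheta)$. Identity (2) still holds, so

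$$-\infty\le S(r;X)\le I(\vartheta;Y)\le I(X;Y). \tag{3}$$

The last inequality is an equality for deterministic maps.

### 2.2 Information and estimation error

For $t>0$ let $Y_t=X+t^{-1/2}\xi$, with $\xi$ an independent standard Gaussian vector. Define

$$I_X(t)=I(X;Y_t),\qquad m_X(t)=\mathbb E\|X-\mathbb E[X\mid Y_t]\|^2,$$

and set $I_X(0)=0$ and $m_X(0)=\mathbb E\|X-\mathbb EX\|^2$. Both functions depend only on the law of $X$.

The function $m_X$ is non-increasing and satisfies $m_X(t)\le d/t$. It is also continuous on $[0,\infty)$. Indeed, observing $Y_t$ is equivalent to observing $(sX+W_s)_{s\le t}$ for a Brownian motion $W$. The law of this process is locally equivalent to Wiener measure, so its completed filtration is continuous and martingale convergence applies.

The I–MMSE identity of Guo et al. (2005) states that, for square-integrable $X$,

$$I_X(t)=\frac12\int_0^t m_X(s)\,ds. \tag{4}$$

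In particular $I_X(t)\le\frac t2\mathbb E\|X\|^2$. We split $I_X(1)$ into two parts:

$$U_X(\varepsilon)=\max_{0\le t\le1}\Big[I_X(t)-\frac{t\varepsilon^2}{2}\Big],\qquad F_X(\varepsilon)=I_X(1)-U_X(\varepsilon).$$

By (4) and the monotonicity of $m_X$,

$$F_X(\varepsilon)=\frac12\int_0^1\min\{m_X(t),\varepsilon^2\}\,dt. \tag{5}$$

Both parts are continuous in $\varepsilon$, and $F_X(c\varepsilon)\le c^2F_X(\varepsilon)$ for $c\ge1$.

We use two further published results.

- *Purification* (Dvoretzky et al., 1951). Let $k_1,\dots,k_L\ge0$ be measurable functions on $T$ that sum to one, and fix finitely many integrable functions $g$. Since $\pi_0$ is atomless, there is a measurable partition $C_1,\dots,C_L$ of $T$ with $\int_{C_l}g\,d\pi_0=\int k_lg\,d\pi_0$ for every $l$ and every such $g$.
- *Minimax theorem* (Fan, 1953). Let $\mathcal C$ be compact and convex in a Hausdorff topological vector space, and let $\mathcal D$ be convex. If $f:\mathcal C\times\mathcal D\to\mathbb R$ is concave and upper semicontinuous in its first argument and affine in its second, then $\max_{\mathcal C}\inf_{\mathcal D}f=\inf_{\mathcal D}\max_{\mathcal C}f$.

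## 3 Theoretical properties

We first show that tempering retains the information $U_X(\varepsilon)$ under any error of size $\varepsilon$. We then construct an error of size $2\varepsilon$ under which no rule retains more.

### 3.1 Accuracy of tempered posteriors

**Lemma 3.1 (Score of a tempered posterior).** *Let $X$ have error at most $\varepsilon$. The function $\beta\mapsto S(\bar p_\beta;X)$ is finite, continuous and concave on $[0,1]$, and*

$$S(\bar p_\beta;X)\ge I_X(\beta)-\frac{\beta\varepsilon^2}{2}.$$

*Proof.* Cancelling $\|y\|^2$ in (1) gives

$$\log\bar p_\beta(\vartheta\mid y)=\beta\langle y,\widetilde G(\vartheta)\rangle-\frac\beta2\|\widetilde G(\vartheta)\|^2-\log\int e^{\beta\langle y,\widetilde G\rangle-\frac\beta2\|\widetilde G\|^2}d\pi_0 .$$

By Hölder's inequality, this is concave in $y$ for fixed $\beta$ and concave in $\beta$ for fixed $y$. By (1) and Jensen's inequality, it lies between $-\frac12\|y-\widetilde G(\vartheta)\|^2$ and $\frac12\int\|y-\widetilde G\|^2d\pi_0$. Finiteness and continuity of the score follow by dominated convergence.

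The inequality is trivial for $\beta=0$. For $\beta>0$, realise $Y_\beta$ as $Y+(\beta^{-1}-1)^{1/2}\xi$ with an independent standard Gaussian $\xi$. Concavity in $y$ gives

$$S(\bar p_\beta;X)\ge\mathbb E\log\bar p_\beta(\vartheta\mid Y_\beta).$$

Let $\varphi_\beta$ be the density of $\mathcal N(0,\beta^{-1}\mathrm{Id}_d)$. Put $f(y)=\mathbb E\varphi_\beta(y-X)$ and $\widetilde f(y)=\mathbb E\varphi_\beta(y-\widetilde G(\vartheta))$. Then

$$\log\bar p_\beta(\vartheta\mid Y_\beta)=\log\frac{\varphi_\beta(Y_\beta-\widetilde G(\vartheta))}{\varphi_\beta(Y_\beta-X)}+\log\frac{\varphi_\beta(Y_\beta-X)}{f(Y_\beta)}+\log\frac{f(Y_\beta)}{\widetilde f(Y_\beta)}.$$

The three terms have expectations $-\frac\beta2\mathbb E\|X-\widetilde G(\vartheta)\|^2$, $I_X(\beta)$ and $\mathrm{KL}[f\|\widetilde f]\ge0$. ∎

For $\beta=1$ this is the standard chain-rule bound $R(\bar p_1;G)\le\varepsilon^2/2$; see Cui and Zahm (2021) for data-averaged bounds of this kind. In information theory, the score of (1) maximised over the exponent is known as the generalised mutual information (Merhav et al., 1994).

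### 3.2 Unfavourable surrogate errors

A damaging error replaces an output by another one that is hard to tell apart from it. We draw the replacement from a posterior. Liu and Zadik (2026) use the same coupling to bound rate–distortion functionals through the data-processing inequality $I(X;X')\le I(X;Y_t)$. We need a quantitative improvement of that inequality.

**Lemma 3.2 (Information in a posterior draw).** *Let $t>0$, and let $X'$ be drawn from the law of $X$ given $Y_t$, conditionally independently of $X$. Then $X'$ has the law of $X$, $\mathbb E\|X-X'\|^2=2m_X(t)$, and*

$$I(X;X')\le I_X(t)-\frac t4\,m_X(t).$$

*Proof.* Given $Y_t$, the vectors $X$ and $X'$ are independent and identically distributed. This gives the first two claims, and shows that $(X,X',Y_t)$ and $(X',X,Y_t)$ have the same law. Since $X\to Y_t\to X'$ is a Markov chain,

$$I_X(t)=I(X;X',Y_t)=I(X;X')+I(X;Y_t\mid X').$$

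Write $P_x=\mathcal N(x,t^{-1}\mathrm{Id}_d)$, and let $\mu$ be the conditional law of $Y_t$ given $(X,X')$. By the symmetry, the law of $Y_t$ given $X'$ is $P_{X'}$, and

$$I(X;Y_t\mid X')=\mathbb E\,\mathrm{KL}[\mu\|P_{X'}]=\mathbb E\,\mathrm{KL}[\mu\|P_X].$$

With $\bar x=(x+x')/2$, we have $\varphi_t(y-x)\varphi_t(y-x')=e^{-t\|x-x'\|^2/4}\varphi_t(y-\bar x)^2$. Therefore

$$\mathrm{KL}[\mu\|P_x]+\mathrm{KL}[\mu\|P_{x'}]=2\,\mathrm{KL}[\mu\|P_{\bar x}]+\frac t4\|x-x'\|^2\ge\frac t4\|x-x'\|^2 .$$

Taking expectations yields $2I(X;Y_t\mid X')\ge\frac t2m_X(t)$. ∎

**Lemma 3.3 (A law-preserving perturbation).** *For every square-integrable $X$ and every $\varepsilon>0$, there is a vector $X'$, generated from $X$ and independent randomness, that has the law of $X$ and satisfies*

$$\mathbb E\|X-X'\|^2\le4\varepsilon^2,\qquad I(X;X'+\eta)\le U_X(\varepsilon).$$

*If $X$ is a random forward map, then $S(r;X')\le U_X(\varepsilon)$ for every rule $r$.*

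*Proof.* There are three cases.

If $m_X(0)\le2\varepsilon^2$, take an independent copy of $X$. The information is zero, and $U_X\ge0$.

If $m_X(1)\le2\varepsilon^2<m_X(0)$, choose $t\in(0,1]$ with $m_X(t)=2\varepsilon^2$ and apply Lemma 3.2. Then $I(X;X'+\eta)\le I(X;X')\le I_X(t)-t\varepsilon^2/2$.

If $m_X(1)>2\varepsilon^2$, put $\lambda=2\varepsilon^2/m_X(1)$. With probability $\lambda$ use Lemma 3.2 at $t=1$, and otherwise set $X'=X$. The mean-square displacement is $4\varepsilon^2$. Mutual information is convex in the channel, so

$$I(X;X'+\eta)\le\lambda\big[I_X(1)-\tfrac14m_X(1)\big]+(1-\lambda)I_X(1)=I_X(1)-\varepsilon^2/2 .$$

The last claim follows from (3) and the Markov chain $\vartheta\to X\to X'+\eta$. ∎

A true forward map is deterministic. The next lemma removes the randomness, without any regularity assumption on the rule.

**Lemma 3.4 (Deterministic maps suffice).** *Let $X$ be a random forward map, $r$ a rule, $s>S(r;X)$ a real number and $\delta>0$. Let $T_1,\dots,T_N$ be a measurable partition of $T$. There is $G\in L^2$ such that $G(\vartheta)$ has the law of $X$, $S(r;G)<s$, and*

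$$\|(G-\widetilde G)\mathbf 1_{T_j}\|_{L^2}\le\big(\mathbb E\big[\|X-\widetilde G(\vartheta)\|^2\mathbf 1_{T_j}(\vartheta)\big]\big)^{1/2}+\delta\quad\text{for all }j.$$

*Proof.* We first truncate the score. Let $\nu$ be the law of $X$, let $f=\nu*\varphi_1$, and put $\iota(x,y)=\log[\varphi_1(y-x)/f(y)]$. For $M>0$,

$$(\log r-M)_+\le(\iota-M/2)_++e^{-M/2}\,re^{-\iota}.$$

Let $X_1$ be any random forward map with law $\nu$, with observation $Y$. Then

$$\mathbb E\big[r(\vartheta\mid Y)e^{-\iota(X_1,Y)}\big]=\iint r(\vartheta\mid y)f(y)\,dy\,\pi_0(d\vartheta)=1.$$

Hence $\mathbb E(\log r-M)_+\le\tau_M:=\mathbb E(\iota-M/2)_++e^{-M/2}$. The number $\tau_M$ depends only on $\nu$ and $M$, and it tends to zero because $I_X(1)<\infty$.

Let $c_M(\vartheta,x)$ be the expectation over $\eta$ of $\log r(\vartheta\mid x+\eta)$ clipped to $[-M,M]$. Then

$$S(r;X_1)\le\mathbb E\,c_M(\vartheta,X_1)+\tau_M. \tag{6}$$

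Monotone convergence, applied to the positive and negative parts of $\log r$, gives $\mathbb E\,c_M(\vartheta,X)\to S(r;X)$. Fix $M$ with $\mathbb E\,c_M(\vartheta,X)+\tau_M<s$. By Pinsker's inequality, $c_M$ is $M$-Lipschitz in $x$.

Next we quantise. For $h>0$, choose a Borel map $Q$ with finitely many distinct values $x_1,\dots,x_L$ such that $\mathbb E\|X-Q(X)\|^2\le h^2$. Put $A_l=Q^{-1}(x_l)$ and $k_l(\vartheta)=\mathbb P(X\in A_l\mid\vartheta)$. Apply purification to the functions $1$, $c_M(\cdot,x_l)$ and $\mathbf 1_{T_j}\|x_l-\widetilde G\|^2$. The resulting sets satisfy $\pi_0(C_l)=\nu(A_l)$. As $\pi_0$ is atomless, there is a measurable $G$ that transports $\pi_0|_{C_l}$ to $\nu|_{A_l}$ for every $l$.

Now $G(\vartheta)$ has law $\nu$, so $\|G-Q(G)\|_{L^2}\le h$. The pairs $(\vartheta,Q(G(\vartheta)))$ and $(\vartheta,Q(X))$ give the same expectation to $c_M$ and to each function $\mathbf 1_{T_j}(\vartheta)\|x-\widetilde G(\vartheta)\|^2$. Replacing $X$ by $G$ therefore increases $\mathbb E\,c_M$ by at most $2Mh$ and each error norm by at most $2h$. Take $h$ small and use (6). ∎

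### 3.3 Minimax posterior accuracy

Let $B_0(\varepsilon)$ consist of the maps $G\in B(\varepsilon)$ for which $G(\vartheta)$ and $\widetilde G(\vartheta)$ have the same law. No prior predictive check can detect such an error. Define

$$R^*(\varepsilon)=\inf_r\ \sup_{G\in B_0(\varepsilon)}R(r;G).$$

**Theorem 3.5 (The cost of surrogate error).** *Let the noise be standard Gaussian, $\pi_0$ atomless, $\widetilde G\in L^2$ and $\varepsilon>0$. Let $F$ be given by (5).*

*(a) For every $G\in B(\varepsilon)$, we have $\min_{\beta\in[0,1]}R(\bar p_\beta;G)\le F_G(\varepsilon)$.*

*(b) The minimax error over $B_0(\varepsilon)$ satisfies*

$$\tfrac14F_{\widetilde G}(\varepsilon)\ \le\ F_{\widetilde G}(\varepsilon/2)\ \le\ R^*(\varepsilon)\ \le\ \inf_{\beta\in[0,1]}\sup_{G\in B_0(\varepsilon)}R(\bar p_\beta;G)\ \le\ F_{\widetilde G}(\varepsilon).$$

*(c) Neither constant in $\frac14F_{\widetilde G}(\varepsilon)\le R^*(\varepsilon)\le F_{\widetilde G}(\varepsilon)$ can be improved, even for $d=1$.*

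*Proof.* (a) Take $\beta$ to be a maximiser in the definition of $U_G(\varepsilon)$, and combine Lemma 3.1 with (2).

(b) All $G\in B_0(\varepsilon)$ have $I_G=I_{\widetilde G}$. One choice of $\beta$ in (a) therefore serves them all, which proves the upper bound.

For the lower bound, fix a rule $r$, a number $\varepsilon'\in(0,\varepsilon/2)$ and $\delta>0$. Lemma 3.3, applied to $\widetilde G(\vartheta)$, gives $X'$ of the same law, with error at most $2\varepsilon'<\varepsilon$ and $S(r;X')\le U_{\widetilde G}(\varepsilon')$. Lemma 3.4 gives $G\in B_0(\varepsilon)$ with $S(r;G)<U_{\widetilde G}(\varepsilon')+\delta$. By (2), $R(r;G)>F_{\widetilde G}(\varepsilon')-\delta$. Let $\delta\downarrow0$ and $\varepsilon'\uparrow\varepsilon/2$.

(c) For the upper constant, take $\pi_0=\mathcal N(0,1)$ and $\widetilde G(\vartheta)=a\vartheta$. Then $m_{\widetilde G}(t)=a^2/(1+a^2t)$, so $F_{\widetilde G}(\varepsilon)\to\frac12+\log\varepsilon$ as $a\to\infty$, for $\varepsilon\ge1$. Thus $F_{\widetilde G}(\varepsilon/2)/F_{\widetilde G}(\varepsilon)$ can be arbitrarily close to one, and (b) applies.

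For the lower constant, take $\vartheta$ uniform on $[-1,1]$, $\widetilde G(\vartheta)=a\operatorname{sign}\vartheta$, and $\varepsilon^2=4a^2\alpha$ with $0<\alpha<\frac12$. Every $G\in B_0(\varepsilon)$ takes the values $\pm a$ and differs from $\widetilde G$ with probability at most $\alpha$.

Consider the rule equal to $2(1-\alpha)$ when the signs of $\vartheta$ and $y$ agree, and to $2\alpha$ otherwise. The signs disagree with probability at most $\alpha+\Phi(-a)$, where $\Phi$ is the standard normal distribution function. Also $I_G(1)\le\log2$. With $H$ denoting binary entropy, this gives

$$R^*(\varepsilon)\le H(\alpha)+\Phi(-a)\log(1/\alpha).$$

Let $e(s)$ be the conditional entropy of a uniform sign observed in Gaussian noise of variance $1/s$. Then $I_{\widetilde G}(t)=\log2-e(a^2t)$ and $e(s)\to0$ as $s\to\infty$. Since $H(u)\ge\min\{u,1-u\}$, the entropy $e(s)$ is at least the Bayes error $\Phi(-\sqrt s)$. Hence

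$$\liminf_{a\to\infty}F_{\widetilde G}(\varepsilon)\ge\inf_{s\ge0}\big[\Phi(-\sqrt s)+2\alpha s\big].$$

Fix $\gamma\in(0,1)$ and let $\alpha\to0$. For $s\le2\gamma\log(1/\alpha)$, the first term is at least $\alpha^{\gamma+o(1)}$. For larger $s$, the second is at least $4\gamma\alpha\log(1/\alpha)$. The infimum is therefore at least $(4-o(1))\alpha\log(1/\alpha)$, whereas $H(\alpha)\sim\alpha\log(1/\alpha)$. ∎

**Remark 1.** Let $\kappa=\sup_{t\le1}t\,m_G(t)\le d$, which acts as an effective dimension. Formula (5) gives $F_G(\varepsilon)=\varepsilon^2/2$ for $\varepsilon^2\le m_G(1)$. For $\varepsilon^2\ge\kappa>0$ it gives

$$F_G(\varepsilon)\le\frac\kappa2\Big(1+\log\frac{\varepsilon^2}{\kappa}\Big).$$

The bounds in (b) are also close in additive terms, because

$$F_G(\varepsilon)-F_G(\varepsilon/2)=\frac12\int_{\varepsilon^2/4}^{\varepsilon^2}\big|\{t\le1:m_G(t)>z\}\big|\,dz\le\kappa\log2 .$$

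On $B_0(\varepsilon)$, tempering is thus within one bit per effective dimension of the best rule.

We now drop the restriction on the predictive law. The best score that can be guaranteed on the whole ball is

$$V(\varepsilon)=\sup_r\ \inf_{G\in B(\varepsilon)}S(r;G).$$

**Theorem 3.6 (Tempering is optimal up to a factor three in the error).** *Under the assumptions of Theorem 3.5, there is $\beta\in[0,1]$, depending only on $\pi_0$, $\widetilde G$ and $\varepsilon$, such that*

$$V(3\varepsilon)\le\inf_{G\in B(\varepsilon)}S(\bar p_\beta;G)\le V(\varepsilon).$$

*Proof.* The second inequality holds by definition. For the first, we claim that every random forward map $X$ with error at most $\varepsilon$ satisfies

$$V(\varepsilon+2\varepsilon_1)\le U_X(\varepsilon_1)\qquad\text{for all }\varepsilon_1>0. \tag{7}$$

Take $\varepsilon'\in(0,\varepsilon_1)$. Lemma 3.3 and the triangle inequality give $X'$ with error at most $\varepsilon+2\varepsilon'$ and $S(r;X')\le U_X(\varepsilon')$ for all $r$. By Lemma 3.4, $V(\varepsilon+2\varepsilon_1)\le U_X(\varepsilon')$. Letting $\varepsilon'\uparrow\varepsilon_1$ proves (7).

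The joint laws of $(\vartheta,X)$ with first marginal $\pi_0$ and error at most $\varepsilon$ form a convex set, and the score is affine on it. By Lemma 3.1, the minimax theorem applies and gives

$$\max_\beta\inf_XS(\bar p_\beta;X)=\inf_X\max_\beta S(\bar p_\beta;X)\ge\inf_XU_X(\varepsilon)\ge V(3\varepsilon).$$

The infimum over $X$ includes every $G\in B(\varepsilon)$. ∎

**Remark 2.** The value $V$ does not rely on discontinuous forward maps. Suppose $G_n\to G$ in $L^2$. By Jensen's inequality, the corresponding functions $\iota$ in Lemma 3.4 are bounded above by the uniformly integrable variables $\|G_n(\vartheta)+\eta\|^2+\|G_n\|_{L^2}^2$. Hence $\tau_M\to0$ uniformly in $n$, and (6) gives $\limsup_nS(r;G_n)\le S(r;G)$. So $V$ is unchanged if $B(\varepsilon)$ is intersected with a dense subset of $L^2$. For $T\subset\mathbb R^k$, one such subset consists of the smooth maps that interpolate a given finite training set.

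## 4 Posterior evaluation

Sampling from (1) requires the same density and gradient evaluations as sampling from the ordinary surrogate posterior. It remains to choose $\beta$, which Theorem 3.6 provides only implicitly.

**Parameter tuning.** We use a discrepancy principle. The noise is inflated until the average posterior spread of the surrogate output is comparable to the surrogate error:

$$u=\inf\{t\ge0:\ m_{\widetilde G}(t)\le4\varepsilon^2\},\qquad\hat\beta=\min\{1,2u\}. \tag{8}$$

To estimate $m_{\widetilde G}(t)$, draw $\vartheta\sim\pi_0$, simulate $y=\widetilde G(\vartheta)+t^{-1/2}\xi$, and draw $\vartheta'\sim\bar p_t(\cdot\mid y)$. Then $\frac12\|\widetilde G(\vartheta)-\widetilde G(\vartheta')\|^2$ is an unbiased estimate. Thus (8) is a monotone scalar problem that involves only the surrogate. It returns $\hat\beta=1$ once $4\varepsilon^2<m_{\widetilde G}(1/2)$.

**Lemma 4.1 (Comparison of information curves).** *If $X_1,X_2$ are square-integrable, $\mathbb E\|X_1-X_2\|^2\le\varepsilon^2$ and $0<s<t$, then*

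$$I_{X_1}(s)\le I_{X_2}(t)+\frac{st}{t-s}\,\frac{\varepsilon^2}{2}.$$

*Proof.* Put $b=st/(t-s)$, so that $1/s=1/t+1/b$. With independent standard Gaussian vectors $\xi_1,\xi_2$, let $W_1=X_2+t^{-1/2}\xi_1$ and $W_2=X_1-X_2+b^{-1/2}\xi_2$. The sum $W_1+W_2$ is an observation of $X_1$ with noise variance $1/s$. Data processing and independence of the two noises give

$$I_{X_1}(s)\le I(X_1,X_2;W_1,W_2)\le I_{X_2}(t)+I_{X_1-X_2}(b).$$

By (4), the last term is at most $b\varepsilon^2/2$. ∎

**Theorem 4.2 (An explicit learning rate).** *Under the assumptions of Theorem 3.5, let $\hat\beta$ be given by (8). Every random forward map $X$ with error at most $\varepsilon$ satisfies*

$$S(\bar p_{\hat\beta};X)\ge\max_{0\le b\le1/2}\big[I_{\widetilde G}(b)-2b\varepsilon^2\big]\ge0 \tag{9}$$

*and $S(\bar p_{\hat\beta};X)\ge U_X(3\varepsilon)$. Consequently, for every $G\in B(\varepsilon)$,*

$$R(\bar p_{\hat\beta};G)\le F_G(3\varepsilon)\le9F_G(\varepsilon)\qquad\text{and}\qquad S(\bar p_{\hat\beta};G)\ge V(7\varepsilon).$$

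*Proof.* Write $S=S(\bar p_{\hat\beta};X)$ and $g(b)=I_{\widetilde G}(b)-2b\varepsilon^2$. By (4), $g$ increases on $[0,u]$ and is non-increasing afterwards. So $v=\hat\beta/2=\min\{u,\frac12\}$ maximises $g$ on $[0,\frac12]$. Lemma 3.1, followed by Lemma 4.1 with $(s,t)=(v,2v)$, gives

$$S\ge I_X(2v)-v\varepsilon^2\ge I_{\widetilde G}(v)-2v\varepsilon^2=g(v).$$

This is trivial if $v=0$, and it proves (9).

Now fix $t\in(0,1]$. Lemma 4.1 in the other direction gives $I_X(t)\le I_{\widetilde G}(3t/2)+\frac32t\varepsilon^2$, that is,

$$g(3t/2)\ge I_X(t)-\tfrac92t\varepsilon^2 .$$

If $u\le\frac12$, then $v$ maximises $g$ on all of $[0,\infty)$. If $t\le\frac13$, then $3t/2\le\frac12$. In either case $S\ge g(v)\ge g(3t/2)$. In the remaining case, $\hat\beta=1$ and $t>\frac13$, so Lemma 3.1 gives

$$S\ge I_X(1)-\tfrac12\varepsilon^2\ge I_X(t)-\tfrac92t\varepsilon^2 .$$

Maximising over $t$ yields $S\ge U_X(3\varepsilon)$. The two consequences follow from (2) and from (7) with $\varepsilon_1=3\varepsilon$. ∎

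The lower bound in (9) can be computed from the surrogate before any data are seen.

**Dynamic weights.** A surrogate is often more accurate in some regions than in others, for instance near its training points. Let $T_1,\dots,T_N$ be a measurable partition of $T$ into cells of positive prior mass, and put $\pi_j=\pi_0(\cdot\mid T_j)$. Given positive numbers $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$, let

$$B(\boldsymbol\varepsilon)=\{G:\ \|G-\widetilde G\|_{L^2(\pi_j)}\le\varepsilon_j\text{ for all }j\},$$

and define $V(\boldsymbol\varepsilon)$ accordingly. Let $\hat\beta_j$ be the rate (8) for the prior $\pi_j$ and the error $\varepsilon_j$. For a measurable probability vector $\omega(y)=(\omega_1(y),\dots,\omega_N(y))$, define the rule

$$r_\omega(\vartheta\mid y)=\frac{\omega_j(y)}{\pi_0(T_j)}\cdot\frac{\exp(-\frac{\hat\beta_j}2\|y-\widetilde G(\vartheta)\|^2)}{\int\exp(-\frac{\hat\beta_j}2\|y-\widetilde G\|^2)\,d\pi_j},\qquad\vartheta\in T_j .$$

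The weight on the misfit depends on $\vartheta$ only through its cell. It does not depend on the residual.

**Theorem 4.3 (Local error bounds).** *Under the assumptions of Theorem 3.5, for every such partition and every $\boldsymbol\varepsilon$,*

$$\sup_\omega\ \inf_{G\in B(\boldsymbol\varepsilon)}S(r_\omega;G)\ge V(7\boldsymbol\varepsilon).$$

*The explicit choice $\omega_j=\pi_0(T_j)$ guarantees a score of at least $V(7\boldsymbol\varepsilon)-\log N$.*

*Proof.* Let $J$ be the index of the cell containing $\vartheta$. Let $X$ be a random forward map that obeys the $N$ error bounds, and let $U_j$ be the function $U$ for the law of $X$ given $J=j$. Applying Theorem 4.2 in each cell gives

$$S(r_\omega;X)\ge\mathbb E\log\frac{\omega_J(Y)}{\pi_0(T_J)}+\sum_j\pi_0(T_j)U_j(3\varepsilon_j). \tag{10}$$

Next apply Lemma 3.3 in each cell with a parameter $\varepsilon_j'<3\varepsilon_j$, and put $Y'=X'+\eta$. The error of $X'$ in cell $j$ is less than $7\varepsilon_j$. The perturbation preserves each conditional law, so $I(J;Y')=I(J;Y)$. For every rule $r$,

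$$S(r;X')\le I(J;Y')+I(\vartheta;Y'\mid J)\le I(J;Y)+\sum_j\pi_0(T_j)U_j(\varepsilon_j').$$

Lemma 3.4 and the limit $\varepsilon_j'\uparrow3\varepsilon_j$ yield

$$V(7\boldsymbol\varepsilon)\le I(J;Y)+\sum_j\pi_0(T_j)U_j(3\varepsilon_j). \tag{11}$$

Since $I(J;Y)\le\log N$, the second claim follows from (10) and (11).

For the first claim, fix $\delta\in(0,1)$ and restrict to $\omega_j\ge\delta/N$. These vectors form a convex, weak-$*$ compact subset of $L^\infty(\mathbb R^d)^N$. On this set the score is finite, and it depends on $\omega$ only through

$$\mathbb E\log\omega_J(Y)=\inf_b\ \mathbb E\big[b_J(Y)\omega_J(Y)-\log b_J(Y)-1\big],$$

where the $b_j$ range over measurable functions with values in $[1,N/\delta]$. As $Y$ has a Lebesgue density given $J$, this is an infimum of weak-$*$ continuous affine functions. It is therefore concave and upper semicontinuous.

For each $X$, take $\omega_j(y)=(1-\delta)\mathbb P(J=j\mid Y=y)+\delta/N$. By (10) and (11), its score is at least $V(7\boldsymbol\varepsilon)+\log(1-\delta)$. The minimax theorem provides a single $\omega$ that attains this bound for all $X$. Let $\delta\downarrow0$. ∎

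## 5 Comparison of design choices

The guarantee of Theorem 4.2 separates it from several natural alternatives, even for a linear surrogate. Let $\pi_0=\mathcal N(0,1)$, let $e_1$ be the first coordinate vector of $\mathbb R^d$, and put

$$\widetilde G(\vartheta)=\varepsilon^2\vartheta\,e_1,\qquad G(\vartheta)=\widetilde G(\vartheta)+\varepsilon\chi(\vartheta)\,e_1 .$$

Here $\chi$ is an even function with values $\pm1$ and prior mean zero. The error is centred and has norm $\varepsilon$. As $\varepsilon\to\infty$, it becomes large relative to the noise and small relative to the signal.

By *isotropic variance matching* we mean the use of the noise covariance $(1+\varepsilon^2/d)\mathrm{Id}_d$. This is the marginal GP likelihood with a constant GP variance equal to the true mean-square error per component. The *dynamic IMQ posterior* of Reimann et al. (2026), for the mean surrogate, is

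$$\widetilde p_{\beta,q}(\vartheta\mid y)\propto\exp\Big(-\frac\beta2h_q\big(\|y-\widetilde G(\vartheta)\|^2\big)\Big),\qquad h_q(z)=\frac{q^2z}{q^2+z},\qquad\beta\in\{1,2\}.$$

**Proposition 5.1.** *In this example, for all $d$, all $C>0$ and $\varepsilon\ge\sqrt2$,*

$$V(C\varepsilon)\ge\log\varepsilon-2C^2\qquad\text{and}\qquad S(\bar p_{\hat\beta};G)\ge\log\varepsilon-2 .$$

*In contrast, as $\varepsilon\to\infty$:*

*(a) The score of the ordinary surrogate posterior tends to $-\infty$. So does the score of isotropic variance matching if $d\ge\varepsilon^2$.*

*(b) For $d=1$ and $\beta\in\{1,2\}$, we have $\limsup_{\varepsilon\to\infty}\sup_{q>0}S(\widetilde p_{\beta,q};G)\le0$.*

*Proof.* Here $I_{\widetilde G}(b)=\frac12\log(1+\varepsilon^4b)$. Both lower bounds follow from (9) with $b=\varepsilon^{-2}$, applied at the radii $C\varepsilon$ and $\varepsilon$.

(a) The tempered posterior is Gaussian, with mean $\beta\varepsilon^2y_1/(1+\beta\varepsilon^4)$ and variance $1/(1+\beta\varepsilon^4)$. Since $\mathbb E[\vartheta\chi(\vartheta)]=0$,

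$$S(\bar p_\beta;G)=\frac12\log(1+\beta\varepsilon^4)+\frac12-\frac{1+\beta^2\varepsilon^4(1+\varepsilon^2)}{2(1+\beta\varepsilon^4)} .$$

This tends to $-\infty$ uniformly over $\beta\in[\frac12,1]$. Both methods have a learning rate in that interval.

(b) Let $D=(\varepsilon\chi(\vartheta)+\eta)^2$ be the misfit at the true parameter, and let $Z(y)$ be the normalising constant. We have $D\ge\varepsilon^2/4$ outside an event of probability at most $2\Phi(-\varepsilon/2)$.

Suppose first that $q^2\le\sqrt\varepsilon$. From $h_q\le q^2$ we get $Z\ge e^{-\beta q^2/2}$. Hence

$$S\le\mathbb E\frac{q^4}{q^2+D}\le\frac4\varepsilon+2\sqrt\varepsilon\,\Phi(-\varepsilon/2)\to0 .$$

Suppose now that $q^2>\sqrt\varepsilon$. From $h_q(z)\le z$ we get

$$Z(y)\ge(1+2\varepsilon^4)^{-1/2}\exp\big(-y^2/(1+2\varepsilon^4)\big),$$

so $\mathbb E[-\log Z(Y)]\le2\log\varepsilon+O(1)$. Also $h_q(D)\ge\frac12\min\{D,\sqrt\varepsilon\}$. Therefore $S\le2\log\varepsilon+O(1)-(\frac14-o(1))\sqrt\varepsilon$, which tends to $-\infty$ uniformly in $q$. ∎

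In this limit, no tuning lets the dynamic IMQ posterior improve on the prior, although an unbounded amount of information can be recovered. This agrees with the behaviour that Reimann et al. (2026) observe numerically for the mean GP surrogate.

## 6 Discussion, challenges and conclusion

When the noise is Gaussian and only the mean-square size of the surrogate error is known, generalised Bayesian inference with a constant weight is optimal in worst-case log score up to a factor three in that size. A suitable learning rate comes from comparing the surrogate error with the posterior spread of the surrogate output. Matching the variance of the residuals can give a very different answer, because it spreads the error over all $d$ components. The error may instead lie entirely in the few directions that carry information about the parameter.

The results have limits. They concern log scores and KL errors averaged over the prior and the noise, and they do not assert coverage of credible sets. The noise model is taken to be correct, and a constant weight does not provide the global bias robustness studied by Reimann et al. (2026). A valid bound $\varepsilon$ is required, and Theorem 4.2 assumes that (8) is solved exactly. The lower bounds allow every error of the given size. Further knowledge, such as a quantitative smoothness bound or the direction of the error, can permit better rules, as can additional calls to the true model.

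The constants in Theorem 3.5 are sharp, but we do not know the best constants in Theorems 3.6 and 4.2. It also remains open to find explicit cell probabilities that remove the term $\log N$ in Theorem 4.3, and to treat error bounds in a norm other than that of the noise.
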